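# Three Letters Suffice: Optimal Two-Parent Search on Hamming Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic algorithms create each new point from at most two earlier ones, often with operators that respect the symmetries of the search space. Doerr and Winzen left open whether such algorithms can solve OneMax on $n$ bits in the optimal $\Theta(n/\log n)$ evaluations. We study this question for categorical variables, using the fact that symmetric functions of two points of a Hamming graph depend only on their distance. We prove that the answer is yes for three categories. It is also yes for every larger fixed number of categories, provided the algorithm may consult the heat-kernel matrix of its queries. Without that matrix, we still obtain a sublinear bound. These results rest on a dichotomy. With at least three categories, two parents simulate any symmetric operator of fixed arity in $O(\log n)$ steps. With two categories, a single three-parent operation can require $\Omega(n)$ steps.

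## 1 Introduction

Many black-box problems have variables that take values in an unordered set. A method for such problems should not depend on how the variables or their values are named. *Unbiased black-box complexity* (Lehre and Witt, 2012; Rowe and Vose, 2011) measures how many evaluations such methods need. It also classifies them by *arity*, the number of parents used to create a new point. Mutation has arity one and crossover has arity two.

The standard test problem is OneMax, in which the objective counts agreements with a hidden string. Unrestricted algorithms need $\Theta(n/\log n)$ evaluations. On bit strings, Doerr and Winzen (2012) reached this rate with logarithmic arity. They could not rule out that arity two is enough, and called this "a significant open problem". The same question arises over every alphabet. To our knowledge, no sublinear bound at constant arity has been published for any of them.

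In this paper, we address alphabets with at least three letters. Our starting point is the analysis of combinatorial kernels by Doumont et al. (2025), which we transfer from kernels to variation operators. We first give the background (Section 2), then state our results (Section 3), and close with their limitations (Section 4). All proofs are in Appendix A.

## 2 Background and related work

We review Hamming graphs (Section 2.1), unbiased algorithms (Section 2.2) and earlier bounds (Section 2.3).

### 2.1 Hamming graphs and heat kernels

Let $\mathcal X$ be the set of strings of length $n$ over an alphabet of $g$ letters, and let $h$ be the Hamming distance. Throughout, $g$ is fixed, $n$ is large, and implicit constants may depend on $g$. An *automorphism* of $\mathcal X$ permutes the positions and then permutes the letters at each position separately.

We use two facts from Doumont et al. (2025). First, a kernel is invariant under automorphisms exactly when it is a function of $h$. Second, the heat kernel, which is proportional to $\rho^{h(x,y)}$ with $0<\rho<1$ (Kondor and Lafferty, 2002), is a Gaussian (RBF) kernel on one-hot encodings. It therefore extends to points between the vertices.

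### 2.2 Unbiased black-box algorithms

**Definition 1.** A *$k$-ary unbiased operator* is a family of distributions $P(\cdot\mid x^1,\dots,x^k)$ on $\mathcal X$ such that, for every automorphism $\theta$,
$$P(\theta y\mid\theta x^1,\dots,\theta x^k)=P(y\mid x^1,\dots,x^k).$$

**Definition 2.** A *$k$-ary algorithm* first evaluates a uniformly random string. In each later *step*, it chooses at most $k$ evaluated strings and an unbiased operator, samples a child, and evaluates it. The algorithm is:

- *value-based* if its choices depend only on the objective values seen and its own coin flips;
- *kernel-based* if they may also depend on the heat-kernel matrix of the evaluated strings, that is, on their pairwise distances.

The value-based model is the standard one. The kernel-based model supplies the data used to fit a Gaussian process with an invariant kernel. In neither model does the algorithm see the strings, and every intermediate string costs an evaluation.

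*OneMax* is the family of objectives $f(x)=n-h(x,z)$ with $z\in\mathcal X$ unknown. For $g\ge3$ it is also known as black-peg Mastermind. Its complexity is the least worst-case expected number of steps needed to evaluate $z$.

### 2.3 Earlier bounds and techniques

**Bounds.** The unrestricted complexity is $\Theta(n/\log n)$ (Erdős and Rényi, 1963; Chvátal, 1983). For $g=2$, arity one requires $\Theta(n\log n)$ steps (Lehre and Witt, 2012), and arity two requires $O(n)$ (Doerr et al., 2011). For arity $2\le k\le\log n$, Doerr and Winzen (2012) proved the bound $O(n/k)$. Bulanova and Buzdalov (2018) improved its constant. The last two papers address positions by passing many parents to one operator, which is why their arity must grow.

**Techniques.** We borrow random coin-weighing designs (Erdős and Rényi, 1963; Chvátal, 1983; Grebinski and Kucherov, 2000) and the lookup tables of Lupanov (1958). Our decoder for $g\ge4$ uses successive cancellation with geometrically decreasing weights, as in superposition codes (Joseph and Barron, 2014). It is also related to spatial coupling (Donoho et al., 2013). Our lower bound for bits uses the method of mixtures (de la Peña et al., 2004).

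## 3 Two-parent variation on Hamming graphs

We describe all unbiased operators (Section 3.1), compare two parents with many (Section 3.2), and then turn to OneMax (Section 3.3).

### 3.1 Binary operators see only the Hamming distance

The *pattern* of a position records which of the parents carry equal letters there. For two parents, the number of positions with each pattern is determined by their Hamming distance. The next lemma extends the characterization of invariant kernels to operators. For bits, it appears in Bulanova and Buzdalov (2018).

**Lemma 3.** *An operator is unbiased if and only if it can be sampled as follows.*

1. *Using only the pattern counts, draw for each pattern how many positions copy each parental letter, and how many receive a letter that no parent carries.*
2. *Choose those positions uniformly, and choose the new letters uniformly and independently.*

*Proof.* See Appendix A.1.

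Apart from uniform sampling, our algorithms use only two binary operators.

- $\mathrm{Dodge}_m(x,y)$ picks $m$ uniformly random positions at which $x$ and $y$ agree. At each of them, it replaces the letter of $x$ by a uniformly random different letter. The number $m$ may be random and may depend on $h(x,y)$. Without a subscript, all agreeing positions are picked.
- $\mathrm{Third}(x,y)$, for $g=3$, keeps the common letter where the parents agree, and takes the remaining letter where they differ.

### 3.2 Two parents are universal, except on bits

**Theorem 4.** *Fix $g\ge3$ and $k$, and let $0<\delta<1/2$. A kernel-based binary algorithm can simulate any $k$-ary unbiased operator, up to total variation distance $\delta$, in $O_k(\log(n/\delta))$ steps. If the operator applies one rule independently at every position, the simulation is value-based.*

*Proof.* See Appendix A.2.

This holds for every objective function. The third letter matters because a child can then avoid the letters of two strings at once, which implements a NOR gate. On bits, the mean of a child is always a linear combination of its parents. Extending the heat kernel to the solid cube turns this observation into a lower bound.

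**Theorem 5.** *Let $g=2$, and let $x^1,x^2,x^3$ have pairwise distances $n/2$. Starting from these strings, perform $T$ binary steps, chosen with full knowledge of all strings so far. Then $x^1\oplus x^2\oplus x^3$ is produced with probability at most $23^{T+3}e^{-n/72}$.*

*Proof.* See Appendix A.3.

Since the XOR of three strings is an unbiased operator, the hypothesis $g\ge3$ in Theorem 4 is necessary.

### 3.3 Two parents reach the optimal rate

**Theorem 6.** *The complexity of OneMax for binary algorithms is:*

- *(a) $\Theta(n/\log n)$ in the value-based model, for $g=3$;*
- *(b) $\Theta(n/\log n)$ in the kernel-based model, for every fixed $g\ge3$;*
- *(c) $O(n\log\log n/\sqrt{\log n})$ in the value-based model, for every fixed $g\ge4$.*

*Proof.* See Appendices A.4 and A.5.

Theorem 4 alone cannot give these bounds, because its logarithmic overhead would cancel the whole gain. We therefore use simulation only to prepare a small stock of strings. Pairs from this stock then read or write $\Theta(\log n)$ bits per step. To read, we let an operator encode the distance between its parents in the objective value of its child.

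## 4 Discussion and conclusion

On three letters, two-parent variation matches unrestricted algorithms on OneMax up to a constant factor. With access to the heat-kernel matrix, the same holds on every larger fixed alphabet. In the kernel-based model, all fixed arities from two upward are moreover equivalent up to a logarithmic factor at polynomial budgets, whenever $g\ge3$.

**Limitations.** For $g\ge4$ we do not determine the value-based complexity. It lies between $\Omega(n/\log n)$ and the bound in Theorem 6(c). The difficulty is that Third becomes random on these alphabets. Doerr and Winzen asked their question for bits, and Theorem 6 makes no claim about that case. Lastly, our results are asymptotic, and the algorithms are not meant for practical use.

## References

- Bulanova, N. and Buzdalov, M. (2018). Better fixed-arity unbiased black-box algorithms. arXiv:1804.05443.
- Chvátal, V. (1983). Mastermind. *Combinatorica* 3.
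- de la Peña, V., Klass, M. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- Doerr, B., Johannsen, D., Kötzing, T., Lehre, P. K., Wagner, M. and Winzen, C. (2011). Faster black-box algorithms through higher arity operators. *FOGA*. arXiv:1012.0952.
- Doerr, B. and Winzen, C. (2012). Reducing the arity in unbiased black-box complexity. *GECCO*. arXiv:1203.4111.
- Donoho, D., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory* 59.
- Doumont, C., Picheny, V., Borovitskiy, V. and Moss, H. (2025). Omnipresent yet overlooked: heat kernels in combinatorial Bayesian optimization. arXiv:2510.26633.
- Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hung. Acad. Sci.* 8.
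- Grebinski, V. and Kucherov, G. (2000). Optimal reconstruction of graphs under the additive model. *Algorithmica* 28.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory* 60.
- Kondor, R. and Lafferty, J. (2002). Diffusion kernels on graphs and other discrete structures. *ICML*.
- Lehre, P. K. and Witt, C. (2012). Black-box search by unbiased variation. *Algorithmica* 64.
- Lupanov, O. B. (1958). A method of circuit synthesis. *Izv. VUZ Radiofizika* 1.
- Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Rowe, J. and Vose, M. (2011). Unbiased black box search algorithms. *GECCO*.
- Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

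## A Proofs

We use three published inequalities.

- **Hoeffding (1963).** Let $Y$ be the sum of $b$ numbers drawn without replacement from a list contained in an interval of length $\Lambda$. Then $\mathbb E e^{Y-\mathbb EY}\le e^{b\Lambda^2/8}$.
- **Gaussian correlation (Royen, 2014).** For a centred Gaussian measure $\mu$ and closed, origin-symmetric convex sets $K,K'$, we have $\mu(K\cap K')\ge\mu(K)\mu(K')$.
- **Kolmogorov–Rogozin (Rogozin, 1961).** If independent integer-valued variables have largest atoms $p_i$, then the largest atom of their sum is at most $C(\sum_i(1-p_i))^{-1/2}$, with $C$ absolute.

### A.1 Proof of Lemma 3

Two tuples of strings lie in the same orbit if and only if they have the same pattern counts. Indeed, automorphisms preserve these counts. Conversely, if the counts agree, we can first permute positions to match the patterns, and then permute the letters at each position.

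Hence an operator is unbiased exactly when $P(y\mid x^1,\dots,x^k)$ depends only on the pattern counts of $(x^1,\dots,x^k,y)$. These are the numbers drawn in step 1. Step 2 samples uniformly among the children with those counts, and the number of such children depends only on the counts. ∎

### A.2 Proof of Theorem 4

**Avoiding letters.** Given strings $y^1,\dots,y^r$, call a letter *free* at position $i$ if it differs from every $y^j_i$. A *sweep* performs $x\leftarrow\mathrm{Dodge}(x,y^j)$ for $j=1,\dots,r$. Let $\mathrm{Avoid}(x;y^1,\dots,y^r)$ consist of $\lceil g\ln(n/\eta)\rceil$ sweeps.

A free letter is never changed. A letter that is not free is changed during the next sweep. If a free letter exists at that position, the replacement is free with probability at least $1/(g-1)$. So, except with probability $\eta$, every position that has a free letter ends at one.

We analyse an *ideal* version of Avoid, in which any further sweeps needed for this outcome are performed at no cost. It differs from the real version with probability at most $\eta$ per call.

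**Naming letters.** Take any evaluated string $c^0$, and set $c^a=\mathrm{Avoid}(c^0;c^0,\dots,c^{a-1})$ for $1\le a<g$. These $g$ strings carry distinct letters at every position. For the analysis, rename the letters at each position by $\mathbb Z_g$, so that $c^a$ becomes the constant string $a$. By unbiasedness, this does not change the law of any operator.

An *$a$-marker* of $S\subseteq[n]$ is a string that equals $a$ exactly on $S$. We call $S$ *available* if some marker of it has been evaluated. In particular, all level sets of evaluated strings are available.

**Lemma 7.** *For $g\ge3$, each of the following takes $O(\log(n/\eta))$ value-based binary steps.*

1. *Making the complement of an available set, or the union of two available sets, available.*
2. *Given a partition into available sets $S_0,\dots,S_{g-1}$, evaluating the string equal to $a$ on $S_a$ for every $a$.*
3. *Making a uniform $m$-subset of an available set $S$ available, where $m$ is any random function of $|S|$.*

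*Proof.* If $x$ is an $a$-marker of $S$, then $x'=\mathrm{Dodge}(a,x)$ is an $a$-marker of $S^c$.

To change the marking letter to $b\ne a$, apply Avoid to $x$, with the list consisting of $x'$ and all constants other than $a,b$. On $S$, the current letter $a$ is free and stays. Off $S$, only $b$ is free. The result is a $b$-marker of $S^c$, which we complement. So an available set can be marked in any letter.

If $x,y$ are $a$-markers of $S,T$, then $\mathrm{Avoid}(a;x,y)$ is an $a$-marker of $(S\cup T)^c$. Here a free letter exists everywhere because $g\ge3$. This proves item 1.

For item 2, let $y^a$ be an $a$-marker of $S_a^c$. On $S_b$, the only letter free for $y^0,\dots,y^{g-1}$ is $b$. So Avoid with this list returns the required string.

For item 3, $\mathrm{Dodge}_m(x,a)$ marks $S$ minus a uniform $m$-subset. The operator can compute $|S|=n-h(x,a)$ itself. Item 1 then gives the subset. ∎

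Consequently, any position-wise function of boundedly many evaluated strings and available sets can be evaluated at the same cost.

To prove Theorem 4, make the set of positions with each pattern available. A kernel-based algorithm knows the sizes of these sets, since it sees the distances from their markers to the constants. It draws the numbers in step 1 of Lemma 3, and splits the sets accordingly.

Next, let $u$ be a uniformly random string. By symmetry, the ideal $\mathrm{Avoid}(u;x^1,\dots,x^k)$ has an independent, uniform free letter wherever one exists. Assemble the child from this string and the parents. We have made $O_k(1)$ calls to Avoid, so it suffices to take $\eta$ to be a small multiple of $\delta$.

If the operator treats positions independently, all the splits are binomial. Item 3 performs them without the algorithm seeing any size. ∎

### A.3 Proof of Theorem 5

Encode bits as $\pm1$, which is an affine image of the one-hot encoding. The target $z$ is the position-wise product of $x^1,x^2,x^3$, and these four vectors are mutually orthogonal. The heat kernel becomes $e^{-\gamma\|x-y\|^2}$, which we use on all of $\mathbb R^n$ with $\gamma=1/72$.

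**One step.** Condition on the past and on the numbers drawn in step 1 of Lemma 3. The child of $x,y$ arises from $x$ by flipping uniform subsets, of given sizes, of the agreeing and of the differing positions. Its mean $p$ is a multiple of $x$ on each of these two sets, with factors in $[-1,1]$. Hence $p=\alpha x+\beta y$ with $|\alpha|+|\beta|\le1$.

Write the child as $p+\xi$. A set of $d$ positions with $b$ flips contributes exactly $4b(1-b/d)\ge2\min(b,d-b)$ to $\|\xi\|^2$. In particular, $\|\xi\|$ is not random. Apply Hoeffding's inequality in each set, to the flipped or the unflipped positions, whichever are fewer. This gives
$$\mathbb E e^{\langle\lambda,\xi\rangle}\le e^{\|\lambda\|_\infty^2\|\xi\|^2}\qquad(\lambda\in\mathbb R^n).\tag{1}$$

Steps with $\xi=0$ return a parent or its negative. We omit them from the numbering, and append uniform samples so that the strings are $x^1,\dots,x^\tau$ with $\tau=T+3$. For $t\le3$, put $p_t=0$ and $\xi_t=x^t$. Let $H_t$ be the convex hull of $0,\pm x^1,\dots,\pm x^t$. Then $x^t=p_t+\xi_t$ with $p_t\in H_{t-1}$ for every $t$.

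**The potential.** Put $e_t=\xi_t/\|\xi_t\|$ and $m_s(u)=\sum_{r\le s}u_re_r$. Define
$$Z_t=\int_{\mathbb R^t}\mathbf 1\Big[\max_{s\le t}\|m_s(u)\|_\infty\le2\Big]\,e^{-\gamma\|m_t(u)-z\|^2}\,du.$$
By orthogonality, $Z_3\le(\pi/\gamma)^{3/2}e^{-\gamma n}$. For $t>3$ and $\|m\|_\infty\le2$, inequality (1) gives, conditionally on the past,
$$\mathbb E e^{-\gamma\|m+ue_t-z\|^2}\le e^{-\gamma\|m-z\|^2}e^{-\gamma u^2+36\gamma^2u^2}=e^{-\gamma\|m-z\|^2}e^{-\gamma u^2/2}.$$
The last factor has integral $\sqrt{2\pi/\gamma}=12\sqrt\pi$. Therefore
$$\mathbb EZ_\tau\le(12\sqrt\pi)^\tau e^{-n/72}.\tag{2}$$

**Success forces a large potential.** Any point of $H_t$ has the form $cx^t+(1-|c|)y$ with $|c|\le1$ and $y\in H_{t-1}$. Subtracting $c\xi_t$ leaves a point of $H_{t-1}$. So if $z$ is produced, backward induction yields $u^*$ with $m_\tau(u^*)=z$ and $m_s(u^*)\in H_s\subseteq[-1,1]^n$ for all $s$.

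Fix such a run and substitute $u=u^*+v$. The density of $v\sim N(0,I/2)$ is at most $\pi^{-\tau/2}$, so
$$Z_\tau\ge\pi^{\tau/2}\,\mathbb E_v\Big[e^{-\gamma\|m_\tau(v)\|^2}\prod_{i=1}^n\mathbf 1\big[\max_s|m_s(v)_i|\le1\big]\Big].$$
Each factor is an indicator of a symmetric convex set, or a mixture of such indicators. By Gaussian correlation, the expectation is at least the product of the expectations.

The first expectation is at least $e^{-\gamma\tau/2}$ by Jensen's inequality. The sequence $m_s(v)_i$ is distributed as a Brownian motion $B$ observed at times up to $t_i=\frac12\sum_se_{s,i}^2$. Stopping the martingale $e^{\pi^2t/8}\cos(\pi B_t/2)$ shows that $B$ stays in $[-1,1]$ until $t_i$ with probability at least $e^{-\pi^2t_i/8}$. Since $\sum_it_i=\tau/2$, success implies
$$Z_\tau\ge\pi^{\tau/2}e^{-\tau(1/144+\pi^2/16)}.$$
The theorem follows from (2) and Markov's inequality, because $12e^{1/144+\pi^2/16}<23$. ∎

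### A.4 Tools for Theorem 6

From now on $g\ge3$ and $\eta=n^{-2}$, so each operation of Lemma 7 costs $O(\log n)$ steps. All procedures in this subsection are value-based.

**Lemma 8 (repair).** *Let $S$ be available and of known size. Let $v$ be an evaluated string that differs from $z$ at $e$ positions of $S$. Then these positions can be corrected in $O((1+e)\log^2n)$ steps.*

*Proof.* Let $o$ count the agreements of $v$ and $z$ outside $S$. Then
$$\sum_{c\in\mathbb Z_g}f(v+c\mathbf 1_S)=|S|+go,\qquad f(v)=|S|-e+o.$$
So $e$ can be computed in $O(\log n)$ steps. If $e>0$, repeatedly split into halves of known size and keep a half that contains an error. At the resulting single position, try all $g$ letters. Repeat until no error remains. ∎

**Lemma 9 (random tests).** *Fix $C\ge2$, and let $2\le m\le M$ with $M$ large. Consider at most $m^{CM}$ objects with positive integer weights, at most $M^{Cw}$ of them of weight $w$. Suppose that a random test misses an object of weight $w$ with probability at most $\min(1-1/C,\,C/\sqrt w)$. Then $O_C(M\log m/\log M)$ independent tests detect every object with probability at least $1/2$.*

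*Proof.* Take $t=\lceil16CM\log m/\log M\rceil$ tests. The expected number of undetected objects of weight at most $\sqrt M$ is at most $\sqrt M\,M^{C\sqrt M}e^{-t/C}=o(1)$. For the other objects, it is at most
$$m^{CM}(CM^{-1/4})^t\le m^{CM}M^{-t/8}\le m^{-CM}.\qquad∎$$

**Corollary 10.** *For such $m$ and $M$, there are $O(M\log m/\log M)$ subsets of $[M]$ whose subset sums determine every nonnegative integer vector with total at most $mM$.*

*Proof.* There are at most $(e(m+1))^M\le m^{4M}$ such vectors. Take their nonzero differences as objects, weighted by support size. At most $(2mM^2)^w\le M^{4w}$ of them have weight $w$. The sum of such a difference over a uniform subset vanishes with probability at most $1/2$. By Kolmogorov–Rogozin, this probability is also $O(w^{-1/2})$. Apply Lemma 9. ∎

**Reading an intersection in one step.** Put $q=\lceil n^{1/10}\rceil$. Make a set $R$ of $3q^2$ positions available, and use Lemma 8 to obtain a string equal to $z$ on $R$. For available sets $S,T$ disjoint from $R$ and a letter $c$, we can then prepare
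$$X_{S,c}=\begin{cases}z&\text{on }R,\\c&\text{on }S,\\c+1&\text{elsewhere,}\end{cases}\qquad Y_{T,c}=\begin{cases}z&\text{on }R,\\c&\text{on }T,\\c+2&\text{elsewhere.}\end{cases}$$
These strings agree exactly on $R\cup(S\cap T)$. Each costs $O(\log n)$ steps and can be reused with many partners.

**Lemma 11 (reading).** *If $|S|\le q$ and the two strings are prepared, one step determines $|S\cap T|$. For $g=3$, one more step determines $|\{i\in S\cap T:z_i=c\}|$.*

*Proof.* Write $X,Y$ for the strings. The number $t=|S\cap T|=n-h(X,Y)-|R|$ is a function of their distance. We may therefore apply $\mathrm{Dodge}_m(X,Y)$ with $m=(2q+1)t\le|R|$.

Each changed position in $R$ lowers $f$ by exactly one. At most $q$ changed positions lie outside $R$, and each alters $f$ by at most one. So the total decrease lies in $[m-2q,m]$. Dividing it by $2q+1$ and rounding up gives $t$.

For $g=3$, exactly one of $X$, $Y$ and $\mathrm{Third}(X,Y)$ is correct at each position where $X$ and $Y$ differ. Hence
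$$f(X)+f(Y)+f(\mathrm{Third}(X,Y))=h(X,Y)+3|R|+3\,|\{i\in S\cap T:z_i=c\}|,$$
and $h(X,Y)$ is known from $t$. ∎

**The grid.** Put $L=\lceil\sqrt{\log n}\rceil$, $s=2^L$, $M=\lceil2q/(Ls)\rceil$ and $Q=LsM$, so that $2q\le Q\le3q$. This factorization of $Q$ is needed only for part (c).

Let $U\subseteq[n]\setminus R$ be available, with known size $N>\sqrt n$. Using Lemma 7, split it in two ways:

- into $J=\lceil N/q\rceil$ *blocks* $B_j$ of size at most $q$;
- into $Q$ *classes* $C_\alpha$, with each position assigned independently and uniformly, by successive binomial splits.

This costs $O((J+Q)\log n)=O(N/\log n)$ steps. The sets $B_j\cap C_\alpha$ are the *cells*. The *table* of a set $S\subseteq U$ lists how many of its positions lie in each cell.

**Lemma 12 (tables).** *The table of an available set $S\subseteq U$ can be found in $O(N/\log n)$ steps. For $g=3$, so can the table of $\{i\in S:z_i=c\}$, for each letter $c$.*

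*Proof.* Corollary 10, with length $Q$ and $m=2$, gives $O(q/\log n)$ *test sets*, each a union of classes. Preparing $Y_{T,c}$ for all test sets $T$ costs $O(q^2)$ steps. Preparing all $X_{S\cap B_j,c}$ costs $O(J\log n)$ steps. Apply Lemma 11 to each of the $O(Jq/\log n)$ pairs. The answers determine the table block by block. ∎

**Lemma 13 (writing).** *Let $K$ be any union of cells chosen by the algorithm. In $O(N/\log n)$ steps, it can make available a random subset of $K$ that contains each position of $K$ with probability at least $3/4$.*

*Proof.* Divide the classes into $O(q/\log n)$ groups of at most $\log_2q$ classes. For every subset of every group, prepare the string equal to $0$ on those classes and $1$ elsewhere. This costs $O(q^2\log n)$ steps.

Fix a block $B_j$, and call a class *selected* if its cell in $B_j$ was chosen. Start from the constant string $x=0$. For each group in turn, perform $x\leftarrow\mathrm{Dodge}(x,y)$, where $y$ is the prepared string for the selected classes of that group.

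A position in an unselected class meets only the letter $1$, so it stays at $0$. A position in a selected class meets $0$ once and leaves it. It returns only by moving first to $1$ and then to $0$, which has probability at most $(g-1)^{-2}\le1/4$.

Keep the set $\{i\in B_j:x_i\ne0\}$, and take the union over $j$. Each block costs $O(q/\log n+\log n)$ steps. ∎

### A.5 Proof of Theorem 6

**Lower bound.** This is the usual counting argument. Once all randomness is fixed, an algorithm in either model is a decision tree with at most $n+1$ branches per node. Its first $T$ levels contain at most $(n+1)^T$ strings. So it finds a uniformly random $z$ within $T$ steps with probability at most $(n+1)^T/g^n$. This gives $\Omega(n/\log n)$.

**The algorithm.** Build the constant strings and the set $R$. We maintain an available set $U$ of known size $N$, initially $[n]\setminus R$, and a string $v$ that equals $z$ outside $U$. While $N>\sqrt n$, perform the following round.

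1. Build a fresh grid on $U$ and find the table of $U$.
2. Apply Lemma 13 to the cells of size one, obtaining a set $P$. Find the table of $P$. Each position of $P$ is now identified by its cell.
3. Determine the letter $z_i$ in each cell of $P$, as described below.
4. For each letter $c$, apply Lemma 13 to the cells of $P$ with letter $c$. Set $v=c$ on the resulting set, and remove that set from $U$. Find the table of the new $U$, which gives its size.

When $N\le\sqrt n$, finish with Lemma 8.

A position is alone in its cell with probability at least $1-q/Q\ge1/2$. It is therefore removed with probability at least $\frac12\cdot\frac34\cdot\frac34>\frac14$. Hence the expected sum of $N$ over all rounds is at most $4n$.

Steps 1, 2 and 4 cost $O(N/\log n)$. The set-up and the final repair cost $O(\sqrt n\log^2n)$. It remains to implement step 3.

**Step 3 for part (a).** The second statement of Lemma 12, with $S=P$, gives the letters in $O(N/\log n)$ steps.

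**Step 3 for part (b).** For each test set $T$ from Lemma 12 and each $c\ne0$, prepare the string $V_{T,c}$ equal to $c$ on $T$ and $0$ elsewhere.

Fix a block and put $P_j=P\cap B_j$. Prepare the string $x$ equal to $0$ on $P_j$ and $1$ elsewhere. One step produces $w=\mathrm{Dodge}(x,0)$, which has independent uniform nonzero letters on $P_j$. The kernel matrix reveals
$$h(x,V_{T,c})-h(w,V_{T,c})=|\{i\in P_j\cap T:w_i=c\}|-|P_j\setminus T|.$$
The last term is known from the table of $P$. By the choice of the test sets, the algorithm thus learns $w$ on $P_j$ without further steps. It also observes
$$f(w)-f(x)=\sum_{i\in P_j}\big(\mathbf 1[w_i=z_i]-\mathbf 1[z_i=0]\big).\tag{3}$$

Consider a candidate $z'$ on $P_j$ that differs from $z$ at $d\ge1$ positions. At each such position, one of $z_i,z_i'$ is nonzero. So the variable $\mathbf 1[w_i=z_i]-\mathbf 1[w_i=z'_i]$ has no atom larger than $1-1/(g-1)$. The candidate therefore satisfies (3) with probability at most $1-1/(g-1)$. By Kolmogorov–Rogozin, this probability is also $O(d^{-1/2})$.

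There are at most $g^q$ candidates, and at most $(gq)^d$ at distance $d$. Draw independent strings $w$ until only one candidate remains. By Lemma 9, this takes $O(q/\log q)$ steps in expectation. Summing over the blocks gives $O(N/\log n)$.

**Step 3 for part (c).** The algorithm can no longer learn the random letters at no cost. Instead, it treats them as noise and cancels them level by level.

Index the classes by a *level* $\ell\in[L]$, a *slot* $p\in[s]$ and a *bin* $b\in[M]$. A *design* gives each pair $(\ell,p)$ a uniform letter, and declares the pair *active* with probability $2^{-\ell}$, with all choices independent. Positions inherit both from their class. Let $u$ be the resulting string of letters, set to $0$ outside $U$. The algorithm draws $D=O(s\log\log n)$ independent designs.

*Measuring.* Fix a design and a block, and let $A$ be the set of active positions of $P\cap B_j$. Prepare:

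- the string $x^0$, equal to $u$ on $A$ and $u+2$ elsewhere;
- for each $b\in[M]$, the string $y^b$, equal to $u$ on bins $1,\dots,b$ and $u+1$ elsewhere.

The strings $y^b$ are shared by all blocks. Compute $x^b=\mathrm{Dodge}(x^{b-1},y^b)$ for $b=1,\dots,M$, and put $w=x^M$. The $b$-th step changes exactly the positions of $A$ in bin $b$, and they never change again. Hence
$$f(x^b)-f(x^{b-1})=\sum_{i\in P\cap B_j\text{ in bin }b}\delta_i,\qquad\delta_i=\mathbf 1[i\in A]\big(\mathbf 1[w_i=z_i]-\mathbf 1[u_i=z_i]\big).\tag{4}$$
The positions in this sum have distinct pairs $(\ell,p)$, so its terms are independent. They have mean zero, since $u_i$ and $w_i$ are both uniform at an active position. A term of level $\ell$ has variance at most $2^{-\ell}$.

*Cancelling.* Process the levels in increasing order. At level $\ell$, suppose we have a string equal to $z$ on all positions of $P$ of lower level. For each design and block, we can then make available the lower-level positions of $A$ with $w_i=z_i$, and likewise those with $u_i=z_i$.

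Each of these two sets has at most $Ls$ positions per bin. By Corollary 10 with $m=Ls$ and Lemma 11, its bin counts can be read in $O(ML/\log n)$ steps. Using them to cancel the lower levels in (4), we obtain the *residual* $r$ of each bin: the sum of the $\delta_i$ of level at least $\ell$.

*Decoding.* Fix a position $i\in P$ of level $\ell$ and a letter $c$. For each design, the algorithm knows
$$\psi=\mathbf 1[i\text{ is active and }u_i=c]\cdot r,$$
where $r$ belongs to the block and bin of $i$. By independence,
$$\mathbb E\psi=\frac{2^{-\ell}}g\times\begin{cases}-1&\text{if }c=z_i,\\1/(g-1)&\text{otherwise,}\end{cases}\qquad\mathbb E\psi^2\le\frac{2^{-\ell}}g\big(1+2s2^{-\ell}\big)\le\frac{3s\,4^{-\ell}}g.$$
Thus $\mathbb E\psi^2\le3g^3s\,(\mathbb E\psi)^2$. By Chebyshev's inequality, the sum of $\psi$ over a batch of $12g^3s$ designs has the sign of its mean with probability at least $3/4$. Majority votes over $O(\log\log n)$ batches therefore identify $z_i$ with error probability at most $(\log n)^{-3}$.

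For each letter, write the cells estimated to hold it, by taking the union of $O(\log\log n)$ independent applications of Lemma 13. The assembled string is wrong at each position of $P$ of level $\ell$ with probability $O((\log n)^{-3})$. Correct it with Lemma 8, and merge it with the lower levels.

This correction is exact. The residuals at later levels are therefore exactly the sums analysed above, whatever estimation errors occurred. After level $L$, we have a string equal to $z$ on $P$, and Lemma 12 reads off its letters.

*Cost.* Since $JMLs=O(N)$, the expected numbers of steps in one round are as follows.

| Task | Steps |
|---|---|
| Measuring | $DJM=O(N\log\log n/L)$ |
| Cancelling | $DJL\cdot O(ML/\log n)=O(NL\log\log n/\log n)$ |
| Writing | $O(NL\log\log n/\log n)$ |
| Repairing | $O(L\log^2n+N/\log n)$ |
| Preparing sets and strings | $n^{o(1)}(J+q^2)$ |

With $L=\lceil\sqrt{\log n}\rceil$, the total is $O(N\log\log n/\sqrt{\log n})$.

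**Removing the idealization.** We have proved the three upper bounds for the ideal version of Avoid. Run the real algorithm for at most four times the relevant bound on the expected cost. Restart from a fresh uniform string if $z$ has not been found by then, or if an impossible value is observed.

For large $n$, a run has at most $n$ steps. It therefore differs from the ideal run with probability at most $n\eta=1/n$. By Markov's inequality, each run succeeds with probability at least $3/4-1/n$. The expected total cost grows only by a constant factor. ∎
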